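# The Critical Budget of Self-Verifying Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoner that verifies its own steps can retry a rejected step or return to an earlier state. Yu et al. (2025) modelled this with four probabilities and compared two such procedures under an unlimited budget. We optimize over all adaptive procedures in the same model, under a finite budget. Let $q$ be the precision of an accepted step, and let $\alpha$ and $f$ be the rejection rates on correct and incorrect states. Whenever $f\ne\alpha$, the best accuracy on an $n$-step problem is $q$, whatever $n$ is. Moreover, there is a critical number $c^*$ of attempts per step: above it the best accuracy tends to $q$, and below it every procedure has exponentially small accuracy. We determine $c^*$ up to absolute constants for all parameters. As $f\to\alpha$, we determine its leading term exactly:

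$$c^*\sim\frac{2\alpha(1-\alpha)}{(f-\alpha)^2}\Big(\frac1q-q+2\ln\frac1q\Big).$$

The matching search rule keeps a state as long as its posterior probability of being correct is at least $q/(1+q)$.

## 1 Introduction

Self-verification is unreliable, and one accepted error can spoil the rest of a chain of thought. Yu et al. [1] studied this difficulty in a simplified reasoning task. Their main theorem says when retrying rejected steps improves on plain generation, and when a depth-first search of fixed width improves on retrying. It assumes unlimited computation and covers only these procedures.

We ask two further questions: 1) what is the best accuracy that any procedure can obtain from the same verifier, and 2) how many attempts does that accuracy cost?

Our findings are as follows. 1) Any difference between the rejection rates on correct and incorrect states removes the decay of accuracy with length. This includes a whole region in which every fixed-width search decays exponentially. 2) The required budget is linear in the length and has a sharp threshold. 3) The threshold has an explicit order throughout the parameter space. 4) Near $f=\alpha$, the boundary in the theorem of [1], it has an explicit leading constant. The main technical step is a potential function that proves this constant optimal among all procedures, including those that maintain many branches at once.

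## 2 Related works

**Reflection with imperfect verifiers.** The closest work is [1], whose theorem we recall in Section 3.2. Liu et al. [2] obtain a linear expected number of attempts for local retries when the error of an accepted step is $O(1/n)$. They obtain cost $O(n\log n)$ when each step can be checked repeatedly. Here the error is constant and each proposed step is verified once. Wolf et al. [3] prove polynomial bounds when reflection can locate the earliest error. Rohatgi et al. [4] use stochastic backtracking to sample with an approximate value function.

**Search with rewinding.** Our procedures are rewinding strategies in the sense of Azarmehr et al. [5], who study how to identify the initial state of a partially observed chain. Azarmehr, Behnezhad and Ghafari [6] find the optimal strategy for reaching a target in a fully observed chain. They also handle independent noisy evaluations with a logarithmic overhead. These results do not give a budget threshold or its constant for the present task.

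**Sequential testing and noisy search.** Finding a single correct step is a search over many populations [7, 8]. Our problem nests $n$ such searches, with errors inherited along the path. We borrow repeated screening from that literature, the backtracking random walk from Feige et al. [9], and the function $\psi$ of Appendix B.2.4 from Wald's sequential analysis [10]. Our search rule is related in spirit to Fano's sequential decoder [11] and to Horstein's use of the posterior median [12].

## 3 Reflective reasoning under a budget

### 3.1 Reasoning formulation

We use the simplified task of [1]. The query is a positive (correct) state of scale $n$. Each accepted step lowers the scale by one, and states of scale $0$ are answers. An *attempt* at a non-answer state proposes a step and verifies it, independently of earlier attempts.

At a positive state, the proposal is correct with probability $\mu$. A correct proposal is rejected with probability $e_-$, and an incorrect one is accepted with probability $e_+$. An attempt there therefore has three outcomes:

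- a positive child, with probability $\beta=\mu(1-e_-)$;
- a negative child, with probability $\gamma=(1-\mu)e_+$;
- a rejection, with probability $\alpha=1-\beta-\gamma$.

At a negative state, an attempt is rejected with probability $f$ and otherwise yields a negative child. We write

$$q=\frac{\beta}{\beta+\gamma},\qquad h=\big(\sqrt\alpha-\sqrt f\big)^2+\big(\sqrt{1-\alpha}-\sqrt{1-f}\big)^2 .$$

### 3.2 The framework of controllers

A *controller* repeatedly chooses a non-answer state, either the query or any state accepted so far, and makes an attempt there. It knows the parameters and may randomize. It sees the accept/reject labels but not the signs of states. It finally outputs an accepted answer, and fails if it has none. Let $\rho^*(n,T)$ be the best accuracy with at most $T$ attempts, and let $\rho^*(n,\infty)=\sup_T\rho^*(n,T)$.

**The procedures of Yu et al.** The reflective Markov thought process (RMTP) retries until a step is accepted, and has accuracy $q^n$. Reflective trace-back search (RTBS) is depth-first search with $m$ attempts per state. Theorem 1 of [1] states that RMTP is at least as accurate as plain generation, whose accuracy is $\mu^n$, exactly when $e_-+e_+\le1$. It also states that RTBS beats RMTP for large $n$ exactly when $f>\alpha$ and $m>1/(1-\alpha)$.

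**Posterior trace-back search (PTBS).** We introduce a third procedure. It maintains a path from the query and makes each attempt at the last state of the path. If the step is accepted, the new state is appended. After every attempt, PTBS deletes from the path all states whose posterior probability of being positive is below $q/(1+q)$. Posteriors decrease along the path, so this removes a suffix.

## 4 Theoretical results

**Theorem 1.** *Let $\mu,e_-,e_+\in(0,1)$ and $f\in[0,1]$. If $f=\alpha$, then $\rho^*(n,\infty)=q^n$. If $f\neq\alpha$, then $\rho^*(n,\infty)=q$ for every $n\ge1$, and there is a constant $c^*\in(0,\infty)$ with the following properties.*

1. *As $n\to\infty$, we have $\rho^*(n,cn)\to q$ for every $c>c^*$, and $\rho^*(n,cn)\le e^{-\Omega(n)}$ for every $c<c^*$.*

2. *For an absolute constant $C$,*
$$\max\Big\{\frac1\beta,\ \frac{\gamma}{4\beta h}\Big\}\le c^*\le \frac C\beta\Big(1+\frac\gamma h\Big).$$

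3. *For fixed $\mu,e_-,e_+$, as $f\to\alpha$ from either side,*
$$c^*=\frac{2\alpha(1-\alpha)\,\kappa}{(f-\alpha)^2}+O\Big(\frac1{|f-\alpha|}\Big),\qquad \kappa:=\frac1q-q+2\ln\frac1q .$$

**What must the verifier be able to do?** It only has to reject at different rates on positive and negative states. If $f\ne\alpha$, the accuracy $q$ exceeds $\mu^n$ for all large $n$, even when $e_-+e_+>1$ or $f<\alpha$. The remaining loss $1-q$ comes from the last step, which has no successors through which it could be tested. If $f=\alpha$, no controller improves on RMTP.

**How far is RTBS from optimal?** Yu et al. identify $1/\beta\le m\le1/(1-f)$ as a range of widths that stabilizes accuracy. The following converse is implicit in their recursions, and Appendix B.3 gives a direct proof.

**Proposition 1.** *If $m\beta<1$ or $m(1-f)>1$, the accuracy of RTBS is $e^{-\Omega(n)}$. In particular, this holds for every width when $f<\alpha+\gamma$.*

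For example, take the values $\mu=0.8$, $e_-=0.3$, $e_+=0.2$ used in [1], so that $\alpha=0.4$. Every width decays exponentially when $f<1/2$. Theorem 1 gives limiting accuracy $14/15$ with a linear budget for every $f\ne0.4$, and $c^*\approx0.1325/(f-0.4)^2$ near that point.

**Does it help to keep several branches?** To leading order as $f\to\alpha$, it does not. The upper bound in part 3 is attained by running PTBS in stages, with a vanishing fraction of additional tests. The lower bound holds for every controller.

The derivation of Theorem 1 is in Appendix B.

## 5 Conclusion and Discussion

In the task of [1], self-verification has a critical budget per step. Above it, a long problem can be solved as accurately as a one-step problem. Below it, accuracy vanishes exponentially. When the rejection rates are close, a posterior threshold rule attains this budget to leading order.

**Limitations and future work.** For a fixed $f\ne\alpha$ we determine $c^*$ only up to absolute constants. Our controllers know the parameters, never continue from rejected steps, and do not inspect the content of states. As in the main theorem of [1], the rates depend only on the sign of a state. We have not tested PTBS on trained transformers.

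## A Notations

| Symbol | Meaning |
|---|---|
| $P_+,\ P_-$ | Laws of the label at a positive and at a negative state |
| $I_+,\ I_-$ | $\mathrm{KL}(P_+\Vert P_-)$ and $\mathrm{KL}(P_-\Vert P_+)$ |
| $D_T$ | Greatest depth of a positive state after $T$ attempts (the query is the root, at depth $0$) |
| $p_x$ | Posterior probability that state $x$ is positive |
| $g_x$ | Posterior probability that $x$ is negative and its parent is positive |
| $G_x$ | Posterior probability that the parent of $x$ is negative |
| $s_0$ | The odds $q/(1-q)=\beta/\gamma$ |

## B Theory

### B.1 Tests and the speed of reasoning

**Hidden bits.** Give each attempt an independent Bernoulli($q$) bit. An accepted step yields a positive state exactly when it starts from a positive state and its bit is $1$. The label has law $P_+$ or $P_-$ according to the sign of the attempted state. This reproduces the task. A bit influences labels only through attempts in the subtree that its step creates.

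**Tests.** A *test of length $k$* makes $k$ attempts at one state and ignores the children they produce. The state passes if the labels are likelier under $P_+$. Under either sign, the test errs with probability at most

$$\Big(\sum_y\sqrt{P_+(y)P_-(y)}\Big)^k=(1-h/2)^k\le e^{-hk/2}.$$

The *ideal run* of a procedure performs its tests but acts on the true signs of the tested states. The real and ideal runs agree until a test errs.

**Speed.** Consider the task with unlimited depth and no answers. Every controller for scale $n$ is also a controller for this task. Let $d(T)=\max\mathbb E D_T$. The maximum is attained, since there are finitely many deterministic controllers with $T$ attempts.

**Lemma 1.** *For any controller, conditionally on the history and all signs up to time $T$, the mean of $D_{T+T'}-D_T$ is at most $d(T')$.*

*Proof.* Simulate the next $T'$ attempts on a fresh instance. Attempts at old positive states are made at the fresh root, and attempts at the states they generate are made at the corresponding fresh states. Attempts at old negative states and their descendants are simulated with private coins. A new positive state of depth $j$ corresponds to a fresh positive state of depth at least $j-D_T$. ∎

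Thus $d$ is subadditive, and by Fekete's lemma we may define

$$v=\lim_{T\to\infty}\frac{d(T)}T=\inf_T \frac{d(T)}T,\qquad c^*=\frac1v.$$

The next lemma shows that a deep positive state can be located cheaply.

**Lemma 2.** *Let $f\ne\alpha$, $T\ge2$, $r=\lceil\sqrt T\rceil$ and $k=\lceil(8/h)\ln T\rceil$. After any $T$ attempts, at most $T/r$ tests of length $k$ suffice to name a state that, in the ideal run, is positive and has depth strictly between $D_T-2r$ and $T$.*

*Proof.* Mark each state whose depth is a positive multiple of $r$ and which has a descendant $r$ levels deeper. Charge it the $r$ states below it on a path to such a descendant. The charged sets are disjoint, so at most $T/r$ states are marked.

Test them all and name the deepest that passes, or the root if none does. If $D_T\ge2r$, a deepest positive state has a marked ancestor at depth $r(\lfloor D_T/r\rfloor-1)>D_T-2r$. If $D_T<2r$, the root is already deep enough. ∎

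A *stage* runs a controller attaining $d(T)$ and then applies Lemma 2. It uses $T+o(T)$ attempts, and each of its tests errs with probability at most $T^{-4}$.

For a controller that names a state, let $N$ count the positive non-root states on the path to it. A stage has $\mathbb EN\ge d(T)-o(T)$. Hence, for $f\neq\alpha$ and constants $u,u'$,

$$\text{if }\ \mathbb EN\le uT+u'\ \text{ for every $T$ and every controller with $T$ attempts, then } v\le u.\tag{1}$$

### B.2 Derivation of Theorem 1

Theorem 1 follows from the four propositions below. For part 3, note that both $I_+$ and $I_-$ equal $\frac{(f-\alpha)^2}{2\alpha(1-\alpha)}\big(1+O(|f-\alpha|)\big)$.

**Proposition 2 (Unlimited budget).** *For $n\ge1$, $\rho^*(n,\infty)$ equals $q^n$ if $f=\alpha$, and $q$ otherwise.*

**Proposition 3 (Threshold).** *If $f\ne\alpha$, part 1 of Theorem 1 holds with $c^*=1/v$.*

**Proposition 4 (Order).** *If $f\ne\alpha$, part 2 of Theorem 1 holds. In particular, $c^*<\infty$.*

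**Proposition 5 (Exact constant).** *If $0<f<1$ and $f\neq\alpha$, then $c^*\ge\kappa/\max(I_+,I_-)$. As $f\to\alpha$, also $c^*\le(\kappa+O(|f-\alpha|))/\min(I_+,I_-)$.*

#### B.2.1 Proof of Proposition 2

No attempt is made at an answer, so its bit is independent of all labels. Accuracy is therefore at most $q$. If $f=\alpha$, all bits are independent of the labels, so accuracy is at most $q^n$. RMTP attains this value.

For $f\ne\alpha$, use the following *tested descent*. While the scale is at least $2$, sample until a child is accepted, test it with length $k$, and move to it if it passes. At scale $1$, output the first accepted child.

The ideal run has accuracy $q$. In expectation it uses at most $n/q$ tests and $O(nk)$ attempts. The real accuracy is thus at least $q-(n/q)e^{-hk/2}$. Let the budget, and then $k$, tend to infinity. ∎

#### B.2.2 Proof of Proposition 3

Let $c<c^*$, and fix $T_0$ with $c\,d(T_0)<T_0$. Divide the attempts into $\lceil cn/T_0\rceil$ blocks of length $T_0$. The increase of $D$ in a block lies in $[0,T_0]$, and by Lemma 1 its conditional mean is at most $d(T_0)$. For large $n$ these bounds sum to at most $(1-\delta)n$, for some fixed $\delta>0$. By the Azuma–Hoeffding inequality, a positive state of depth $n$ appears with probability at most $e^{-\Omega(n)}$.

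Now let $c^*<c'<c$ and $T=\lceil\sqrt n\rceil$. While the current state has scale greater than $T$, run a stage rooted there and move to the named state. Finish with tested descent, using the same test length.

In the ideal run, the depth gains of the stages are i.i.d. in $[0,T]$, with mean at least $d(T)-2r\ge(v-o(1))T$. Since $c'v>1$, Hoeffding's inequality shows that $\lceil c'n/T\rceil$ stages suffice with probability $1-o(1)$. They cost $(1+o(1))c'n$ attempts. The descent costs $O(T\ln T)=o(n)$ in expectation.

The probability that one of the first $cn$ tests errs is at most $cnT^{-4}=o(1)$. Stopping at budget $cn$ therefore leaves accuracy $q-o(1)$. Proposition 2 gives the matching upper bound. ∎

#### B.2.3 Proof of Proposition 4

**Upper bound.** All implicit constants in this argument are absolute. Put $\ell=\lceil\beta/\gamma\rceil$. Since $\ln(1/q)\le(1-q)/q$, we have $q^\ell\ge q/e$.

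A *trial* from a positive state runs RMTP until $\ell$ steps are accepted, giving up after $\lceil2\ell/(1-\alpha)\rceil$ attempts. By Markov's inequality, it produces a positive candidate with probability between $q^\ell/2$ and $q$.

The trial then screens the candidate with tests $i=1,\dots,J$, where $J=\lceil\log_{10}(1/q)\rceil+3$, and stops at the first failure. Test $i$ has error at most $10^{-i}$ and length $O(i/h)$.

- A negative candidate costs $O(1/h)$ in expectation and survives with probability at most $q/1000$.
- A positive candidate costs $O(J^2/h)$ and survives with probability at least $8/9$.

Since $qJ^2=O(1)$, a trial costs $O(\ell/(1-\alpha)+1/h)$ in expectation. It returns a positive survivor with probability at least $q/7$.

Repeat trials until a candidate survives. The survivor is positive with probability at least $0.993$, and the expected cost is $O(\ell/\beta+1/(qh))$. Truncating by Markov's inequality gives a routine with at most

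$$K=O\Big(\frac\ell\beta+\frac1{qh}\Big)$$

attempts. From a positive state, it returns a positive state $\ell$ levels deeper with probability at least $0.9$. We take $K$ large enough to also cover one test of error $0.1$.

Following the random-walk idea of [9], keep a stack with the root at the bottom. In each round, test the top entry with error $0.1$, except that the root always passes. If the entry fails, pop it. Otherwise run the routine from it and push the result, if there is one.

Let $W$ be the number of positive non-root entries minus the number of negative entries. A round changes $W$ by at most $1$. It raises $W$ with probability at least $0.9$ if the top is negative, and at least $0.8$ if the top is positive. So $W$ gains at least $0.6$ per round in expectation. A round uses at most $2K$ attempts, and $D\ge\ell W$. Hence $v\ge0.3\,\ell/K$. The upper bound follows because $1/(q\ell)\le2\gamma/\beta$.

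**Lower bound.** We have $v\le d(1)=\beta$. For the second bound we use a lemma that will also give the exact constant.

Assume $0<f<1$ and $f\neq\alpha$. Take functions $\phi,\chi\ge0$ with $\phi(s_0)=\chi(s_0)=0$, and define

$$\Phi(G,g,p)=g\,\phi(p/g)+G\,\chi(p/g).$$

For an attempt at $w$, let $x_1,\dots,x_j=w$ be the non-root states on the path to $w$. Put

$$F(t)=\sum_{i=1}^j\Phi\big(G_{x_i},\,g_{x_i},\,p_{x_i}+(t-1)p_w\big),\qquad t>0.$$

Let $L=P_+(Y)/P_-(Y)$ with $Y\sim P_-$, so that $\mathbb EL=1$.

**Lemma 3.** *Suppose that $\phi(s)\ge\lambda s-C_\lambda$ for all $s>0$, where $\lambda,C_\lambda>0$. Suppose also that $\mathbb EF(L)-F(1)\le I$ for every history and every $w$. Then every controller with $T$ attempts has $\lambda\,\mathbb EN\le IT+C_\lambda$. Consequently, $c^*\ge\lambda/I$.*

*Proof.* Let $U=\sum_x\Phi(G_x,g_x,p_x)$, summed over all non-root states in the tree.

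A label $y$ at $w$ multiplies by $L(y)$ the posterior weight of each sign configuration in which $w$ is positive. All weights are then divided by $1-p_w+p_wL(y)$. The label has probability $P_-(y)(1-p_w+p_wL(y))$, and $\Phi$ is homogeneous of degree one. We may therefore compute the expected new value of $U$ with unnormalized weights and $Y\sim P_-$.

There are three kinds of terms.

- If $x$ is on the path to $w$, then $w$ can be positive only if $x$ is. So $G_x$ and $g_x$ are unchanged, and $p_x$ gains $(L-1)p_w$. These terms contribute $\mathbb EF(L)-F(1)$.
- Suppose $x$ is off that path. Given that its parent is positive, the posterior factorizes between the bits of the subtree of $x$ (including the bit of $x$) and all other bits. Hence $g_x$ and $p_x$ are multiplied by the same factor. This factor and the new $G_x$ are affine in $L$. The term is then affine in $L$, and its mean does not change.
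- A newly accepted state has $p_x/g_x=s_0$ and contributes zero.

Thus $\mathbb EU\le IT$ after $T$ attempts. Along the path to the named state, the $g_x$ are probabilities of disjoint events. Since every term of $U$ is nonnegative,

$$U\ge\sum_{x\text{ on that path}}(\lambda p_x-C_\lambda g_x)\ge\lambda\,\mathbb E[N\mid\text{history}]-C_\lambda .$$

Take expectations and apply (1). ∎

Now choose $\chi=0$ and

$$\phi(s)=\frac{(s-s_0)^2}{s+s_0}=s-3s_0+\frac{4s_0^2}{s+s_0}.$$

For $x$ on the path to $w$, put $Z=p_x+s_0g_x$ and $\theta=p_w/Z$. Then $s_0g_x/Z\le1-\theta$. The contribution of $x$ to $\mathbb EF(L)-F(1)$ is

$$\frac{4s_0^2g_x^2}{Z}\,\mathbb E\frac{\theta^2(L-1)^2}{1-\theta+\theta L}\le4s_0g_x\,\mathbb E\frac{\theta(1-\theta)(L-1)^2}{1-\theta+\theta L}\le4s_0g_x\,\mathbb E(\sqrt L-1)^2=4s_0g_xh .$$

The second inequality uses $1/\theta+L/(1-\theta)\ge(1+\sqrt L)^2$.

Since the $g_x$ on a path sum to at most $1$, Lemma 3 gives $\mathbb EN\le4s_0hT+3s_0$. For a fixed controller and fixed $T$, this inequality extends to $f\in\{0,1\}$ by continuity. By (1), $c^*\ge\gamma/(4\beta h)$. ∎

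#### B.2.4 Proof of Proposition 5

Put $a=q/(1+q)$ and $b=1/(1+q)$. Both bounds use the identity

$$\int_a^b\frac{du}{u^2(1-u)}=\Big[\ln\frac u{1-u}-\frac1u\Big]_a^b=\kappa.\tag{2}$$

**Lower bound.** We construct $\phi$ and $\chi$ so that their second derivatives are bounded by terms that telescope along every path. For $y\ge1$, let

$$B(y)=y^2-q^{-2}(1+q-y)_+^2 .$$

This function is increasing, with $B(1)=0$ and $B(y)\le y^2$. For $G\ge0$ and $s>0$, write $z=s+1$ and $M=G+z$, and define

$$R(G,s)=\frac{B(M/s)-B(M/z)}{M}\ \ge0 .$$

**Lemma 4.** *There are nonnegative $C^1$ functions $\phi,\chi$, piecewise $C^2$ and vanishing on $[0,s_0]$, such that $\phi$ is convex, $\phi'(\infty)=\kappa$, and*

$$\phi''(s)+G\chi''(s)\le R(G,s)\qquad\text{for all }G\ge0,\ s\ne s_0.\tag{3}$$

*Proof.* **Construction.** Let $H_u(M)=(1+q-M/u)_+^2/M$. Then

$$R=M(s^{-2}-z^{-2})+q^{-2}\big(H_z(M)-H_s(M)\big),$$

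and

$$H_u'(M)=-\big((1+q)^2M^{-2}-u^{-2}\big)_+,\qquad H_u''(M)=2(1+q)^2M^{-3}\,\mathbf 1\{M<(1+q)u\}.$$

Since $z>s$, the function $R(\cdot,s)$ is convex. For $s>s_0$, define

$$\chi''(s)=\partial_GR(s_0,s),\qquad \phi''(s)=R(s_0,s)-s_0\,\partial_GR(s_0,s),$$

with zero values and zero first derivatives on $[0,s_0]$. For $s>s_0$, the left side of (3) is the tangent to $R(\cdot,s)$ at $G=s_0$. For $s<s_0$, it is zero. This proves (3).

In the rest of the proof, $G=s_0$ and $s\ge s_0$. Put $A=1/(1-q)$, so that $s_0=qA=A-1$ and $M=s+A$. Then $M\le(1+q)z$ always holds, and $M\ge(1+q)s$ holds exactly when $s\le A/q$.

**Nonnegativity of $\chi$.** The formulas above give

$$q^2\chi''(s)=-(1-q^2)(s^{-2}-z^{-2})+\big(s^{-2}-(1+q)^2M^{-2}\big)_+ .$$

Integrating,

$$q^2\chi'(s)=\frac{1-q^2}{s(s+1)}-\frac{(A-qs)_+^2}{As(s+A)},$$

where the right side indeed vanishes at $s_0$.

On $[s_0,A/q)$, the logarithmic derivative of $(A-qs)^2(s+1)/(s+A)$ is

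$$-\frac{2q}{A-qs}+\frac{qA}{(s+1)(s+A)}\le-\frac{2q}A+\frac qA<0 .$$

Hence $s(s+1)\chi'(s)$ is nondecreasing from zero, so $\chi\ge0$. The formula also shows that $\chi'(\infty)=0$.

**Convexity of $\phi$.** For $s\le A/q$, the term $H_s$ and its derivative vanish, and substitution gives

$$\phi''(s)=\frac z{s^2}-\frac{(1+q)^2A^2}{zM^2}.$$

This is nonnegative because $z\ge A$ and $M\ge(1+q)s$. For $s>A/q$, the function $R(\cdot,s)$ is affine on $[0,s_0]$, so $\phi''(s)=R(0,s)\ge0$. Thus $\phi$ is convex and nonnegative.

**The slope of $\phi$.** Since $\chi'(\infty)=0$, we have $\phi'(\infty)=\int_{s_0}^\infty R(s_0,s)\,ds$. Substitute $u=s/M$ in the first term of $R$ and $u=z/M$ in the second. In both cases $ds/M=du/(1-u)$, and the lower limits are $a$ and $b$ respectively. Both integrals converge because $B(1/u)=O(1-u)$ as $u\to1$. Therefore

$$\phi'(\infty)=\int_a^1\frac{B(1/u)}{1-u}\,du-\int_b^1\frac{B(1/u)}{1-u}\,du=\kappa,$$

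by (2) and the fact that $B(1/u)=u^{-2}$ for $u\le b$. ∎

Use these functions in Lemma 3. If $w$ is the root, then $F\equiv0$. Otherwise write

$$p=p_w,\qquad M_t=1-p+tp,\qquad p_i(t)=p_{x_i}+(t-1)p,\qquad p_0(t)=M_t .$$

Then $p_i(t)+g_{x_i}=p_{i-1}(t)$ and $G_{x_i}+g_{x_i}+p_i(t)=M_t$. Apply (3) at $\big(G_{x_i}/g_{x_i},\,p_i(t)/g_{x_i}\big)$. For all but finitely many $t$, this gives

$$F''(t)\le\frac{p^2}{M_t}\sum_{i=1}^j\Big[B\Big(\frac{M_t}{p_i(t)}\Big)-B\Big(\frac{M_t}{p_{i-1}(t)}\Big)\Big]=\frac{p^2}{M_t}B\Big(\frac{M_t}{tp}\Big)\le\frac{1-p}{t^2}+\frac pt .$$

Since $F$ is $C^1$, integrating twice gives

$$F(t)\le F(1)+F'(1)(t-1)+(1-p)(t-1-\ln t)+p\,(t\ln t-t+1).$$

Consequently,

$$\mathbb EF(L)-F(1)\le(1-p)I_-+pI_+\le\max(I_+,I_-).$$

By convexity, for every $\lambda\in(0,\kappa)$ there is a $C_\lambda$ with $\phi(s)\ge\lambda s-C_\lambda$. Lemma 3 now gives $c^*\ge\kappa/\max(I_+,I_-)$.

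**Upper bound.** We analyze PTBS. Let $\Delta=|f-\alpha|$ be small, and let $I_0=\min(I_+,I_-)=O(\Delta^2)$. One attempt changes the posterior of the attempted state from $p$ to some $p'$ with $|p'-p|\le C_0\Delta$, where $C_0$ depends only on $\alpha$. Put $\varepsilon=C_1\Delta$, with a constant $C_1\ge2C_0$ chosen below.

The function $\psi(p)=(2p-1)\ln\frac p{1-p}$ satisfies

$$\psi''(p)=\frac1{p^2(1-p)^2}\ge16,\qquad \mathbb E\psi(p')-\psi(p)=pI_++(1-p)I_-\ge I_0,$$

where the second identity follows from Bayes' rule. Define

$$\eta_0(p)=\int_{a-\varepsilon}^{b+2\varepsilon}(p-u)_+\,\psi''(u)\,du,\qquad\eta=\big(\eta_0-\eta_0(a)\big)_+ .$$

The function $\eta$ is convex and vanishes on $[0,a]$. By (2), $\eta(1)\le\eta_0(1)=\kappa+O(\Delta)$.

Let $V$ be the sum of $\eta(p_x)$ over the non-root states on the path kept by PTBS. Deletions do not change $V$, since deleted states have $p_x<a$. Each posterior is a martingale, so no term decreases in expectation. We claim that each attempt raises $V$ by at least $I_0$ in expectation. Let $p\ge a$ be the posterior of the attempted state.

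- Suppose $p\le b+\varepsilon$. Then $p$ and $p'$ lie in $[a-\varepsilon,b+2\varepsilon]$, where $\eta_0-\psi$ is affine. Hence $\mathbb E\eta(p')\ge\mathbb E\eta_0(p')-\eta_0(a)\ge\eta(p)+I_0$.
- Suppose $p>b+\varepsilon$. The step is accepted with probability at least $(1-\alpha)/2$. The new state then has posterior $qp'\ge a+q\varepsilon/2$. Since $\eta_0'(a)\ge16\varepsilon$, it contributes at least $8q\varepsilon^2$. The expected gain is at least $4q(1-\alpha)C_1^2\Delta^2$, which exceeds $I_0$ for large $C_1$.

This proves the claim. Convexity also gives $\eta(p)\le\eta(1)p$, and the path contains at most $D_T$ positive non-root states. After $T$ attempts, therefore,

$$I_0T\le\mathbb EV\le\eta(1)\,\mathbb ED_T .$$

Hence $c^*\le\eta(1)/I_0$, as required.

The last display holds for every $T$. PTBS can therefore replace the optimal controller inside the stages of Appendix B.2.2, giving accuracy $q-o(1)$ with budget $cn$ for every $c>\eta(1)/I_0$. ∎

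### B.3 Proof of Proposition 1

Generate all $m$ attempts at every state in advance. The expected number of positive answers is $(m\beta)^n$, which settles the case $m\beta<1$.

Suppose $m(1-f)>1$. A branching process with $\mathrm{Bin}(m,1-f)$ offspring then survives with probability $\zeta>0$. Call a state *complete* if its subtree contains an answer. At each state on its output path, RTBS follows the first attempt that leads to a complete child.

At a positive state, an attempt gives a complete positive child with probability at most $\beta$. It gives a complete negative child with probability at least $\gamma\zeta$. Given that the state is positive and complete, the chosen child is thus positive with probability at most $\beta/(\beta+\gamma\zeta)$. Given its sign, the child's subtree has its original law conditioned on completeness. By induction, the accuracy is at most $\big(\beta/(\beta+\gamma\zeta)\big)^n$.

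Finally, $f<\alpha+\gamma$ means $1-f>\beta$, so every width falls under one of the two cases. ∎
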